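\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}
\let\leq\leqslant
\let\geq\geqslant
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\LARGE\bf Asymptotic and finite-time attitude tracking with two bounded torques: when is any torque advantage enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
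We consider a controllable rigid body with two independently bounded torques. It must track a target that obeys the same dynamics, has bounded angular velocity, and uses measurable torques of at most $\lambda<1$ times the follower's limits. The controller may use memory and exact measurements, including the target's current torque, but it does not know the future. We prove that the error can be made to converge to zero from every initial state for every $\lambda<1$. Finite-time tracking, with a settling time that tends to zero with the initial error, is governed by a critical ratio $\lambda^*$. This ratio is always at least $1/2$. It equals $1$ if and only if the inverse inertia form takes the same value on the two unit torque axes. For every other layout, including torques about two principal axes, a strictly weaker target starting near rest can prevent exact tracking for a fixed time, however small the nonzero initial error. The obstruction disappears under any positive preview, or under a known bound on the rate of the target's torque.
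\end{abstract}

\section{Introduction}

A spacecraft that docks with another body has to match its attitude and angular velocity, without knowing what that body will do next. For the kinematic model on $SO(3)$, Wei et al.\ \cite{wei} gave asymptotic and finite-time tracking laws that use no world frame. Their laws add a bounded correction to the input of the target. The correction can be scaled down at will, so any excess of control authority gives both kinds of tracking. We ask whether this remains true when the inputs are torques and only two of them are available, as after an actuator failure.

We first recall earlier work. Crouch \cite{crouch} characterized controllability of the rigid body with fewer than three torques. With two torques, a rest attitude cannot be stabilized by smooth static feedback \cite{byrnes}, but it can be by discontinuous \cite{krishnan} or time-varying \cite{coron} feedback. Input bounds are treated in \cite{tsiotras} for an axisymmetric underactuated body, and in \cite{boskovic} for fully actuated tracking.

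Less is known about moving references in the underactuated case. Liz\'arraga \cite{lizarraga} showed that, for a class of such systems, no continuous causal feedback stabilizes all feasible trajectories. For a spacecraft with two internal torques, \cite{gui} obtains ultimately bounded errors for arbitrary references, and asymptotic tracking under persistence conditions. When the future of the reference is unknown, tracking is also a pursuit--evasion game \cite{pontryagin,krasovskii}. For planar kinematic vehicles, pursuit with an arbitrarily small speed advantage was recently studied in \cite{wang}. We know of no result that determines when an arbitrarily small torque advantage suffices for an underactuated rigid body.

This paper makes three contributions. They concern a controllable body, targets of bounded angular velocity that use at most a fraction $\lambda$ of each torque, and causal controllers with memory and exact measurements. Finite-time tracking includes the requirement that the settling time tends to zero with the initial error. First, global convergence of the error is possible for every $\lambda<1$, with no persistence condition. Second, global finite-time tracking is possible if $\lambda<1/(1+\mu)$, where $\mu\in[0,1]$ is an explicit measure of the gyroscopic coupling between the two torque axes. Third, if $\mu>0$, finite-time tracking is impossible for $\lambda$ close to $1$, whatever the regularity of the controller. Hence every torque advantage suffices exactly when $\mu=0$. For example, torques about two principal axes do not have this property, but they acquire it when they are turned by $45^\circ$ in their plane.

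Section~\ref{s:pre} collects the controllability facts that we need. Section~\ref{s:problem} states the problem and derives the error dynamics. Section~\ref{s:main} contains the main results and their proofs. Section~\ref{s:example} gives an example, and Section~\ref{s:conclusion} concludes.

\textbf{Notations.} The Euclidean norm is $|\cdot|$, and $|\cdot|_1$, $|\cdot|_\infty$ are the sum and maximum norms. For $p\in\R^3$, the matrix $\hat p$ is given by $\hat pq=p\times q$. The sign function acts componentwise, with $\sgn0=1$. Subscripts such as $g_\theta$ denote partial derivatives. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries}\label{s:pre}

Let $J$ be a symmetric positive definite inertia matrix, let $A=J^{-1}$, and let $b=[b_1\ b_2]\in\R^{3\times2}$ have rank two. The state $X=(R,m)\in\calX=SO(3)\times\R^3\subset\R^{12}$ consists of the attitude and the body angular momentum. It evolves by
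\begin{equation}\label{e:body}
\dot R=R\hat\omega,\qquad \dot m=m\times\omega+bu,\qquad \omega=Am,\qquad |u|_\infty\leq1 .
\end{equation}
The norm $|m|$ changes at rate at most $|b_1|+|b_2|$, and it is constant when $u=0$.

Let $D=\im b$, and let $n$ be a unit normal of $D$. Define symmetric matrices $S$ and $B$ by
\[
m^\top Sm=n^\top(m\times Am),\qquad B=b^\top Sb\in\R^{2\times2}.
\]
Then $\frac{d}{dt}n^\top m=m^\top Sm$. If $B=0$, the plane $D$ is invariant, so a follower starting at rest cannot approach a target spinning about a principal axis outside $D$. \emph{We therefore assume throughout that $B\neq0$.} This is the controllability condition of \cite{crouch}. We define the \emph{coupling index}
\begin{equation}\label{e:mu}
\mu=\frac{2|B_{12}|}{\sqrt{(B_{11}-B_{22})^2+4B_{12}^2}}\in[0,1].
\end{equation}

\begin{lemma}\label{l:geometry}
We have $\det B<0$, so $\mu$ is well defined. Moreover, $\mu=0$ if and only if
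\begin{equation}\label{e:balanced}
\frac{b_1^\top J^{-1}b_1}{|b_1|^2}=\frac{b_2^\top J^{-1}b_2}{|b_2|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose oriented orthonormal coordinates on $D$ in which $m^\top Am=a_1m_1^2+a_2m_2^2$. On $D$ we have $m^\top Sm=(a_2-a_1)m_1m_2$. This form is nonzero by assumption, and hence indefinite. Write $b_i=|b_i|(\cos\psi_i,\sin\psi_i)$. Then $2B_{12}=(a_2-a_1)|b_1||b_2|\sin(\psi_1+\psi_2)$. The two sides of \eqref{e:balanced} differ by $(a_2-a_1)\sin(\psi_1+\psi_2)\sin(\psi_1-\psi_2)$, and the last factor is nonzero.
\end{proof}

The next lemma gives uniform local controllability along trajectories that are known in advance. Its proof adapts the second-order open mapping argument of \cite[Ch.~20]{agrachev} and the recurrence argument used in \cite{crouch}.

\begin{lemma}\label{l:steer}
Fix $\lambda\in[0,1)$. For all $M,s>0$ there is $\delta(M,s)\in(0,s]$ with the following property. Let $Y$ solve \eqref{e:body} on $[0,s]$ with an input $|v|_\infty\leq\lambda$ and with $|m(0)|\leq M$. Then every state within $\delta$ of $Y(0)$ can be steered, in time $s$, to every state within $\delta$ of $Y(s)$. Moreover, every state can be steered to every state in some positive time.
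\end{lemma}

\begin{proof}
\textsf{Part I: one trajectory.} Write \eqref{e:body} as $\dot X=Q(X,X)+(0,bu)$, with $Q$ symmetric and bilinear. Fix $Y$ and $v$. For a bounded perturbation $w$ of the input, let
\[
\dot\xi_w=2Q(Y,\xi_w)+(0,bw),\qquad \xi_w(0)=0,
\]
and let $\Phi(t)$ be the transition matrix of this equation from time $t$ to time $s$. The input $v+w$ leads to the endpoint
\[
Y(s)+\Lambda w+\Gamma(w)+O(\|w\|_\infty^3),\qquad
\Lambda w=\xi_w(s),\qquad \Gamma(w)=\int_0^s\Phi(t)Q(\xi_w,\xi_w)\,dt .
\]
If $\Lambda w=0$, then $\Gamma(w)$ lies in the tangent space $T=T_{Y(s)}\calX$.

With three torques the linearization would be fully actuated, and hence controllable. So the vectors $\Phi(t)(0,p)$, with $0<t<s$ and $p\in\R^3$, span $T$. Those with $p\in D$ span $\im\Lambda$. Thus $T$ has a basis $e_1,\dots,e_6$ such that $e_j=\Phi(t_j)(0,n)$ for $j\leq k$, while $e_{k+1},\dots,e_6$ span $\im\Lambda$. We use it to identify $T$ with $\R^6$.

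Choose $c_\pm\in\R^2$ with $c_\pm^\top Bc_\pm=\pm1$. Let $I$ be an interval of length $l$ near $t_j$. Since $\Lambda$ has finite rank, there is $g\in C_c^\infty(I)$ with $\int g^2=1$ such that $w=\dot g\,c_\pm$ satisfies $\Lambda w=0$. Then $\xi_w$ vanishes outside $I$. On $I$ it equals $(0,g\,bc_\pm)+O(l^{1/2})$, because $\int|g|\leq l^{1/2}$. As $I$ approaches $t_j$ and $l\to0$,
\[
\Gamma(w)\to\Phi(t_j)(0,\,bc_\pm\times Abc_\pm)\equiv\pm e_j\pmod{\im\Lambda}.
\]
Hence there are bounded $w_j^\pm$ and $\tilde w_j^\pm$, $j=1,\dots,6$, such that
\[
\Lambda w_j^\pm=0,\qquad |\Gamma(w_j^\pm)+\Lambda\tilde w_j^\pm\mp e_j|_1\leq\tfrac14,
\]
and such that the functions $\xi_{w_j^\pm}$ have disjoint supports. For $j>k$ we take $w_j^\pm=0$. For $p\in\R^6$, put
\[
w(p)=\sum_j\big(|p_j|^{1/2}w_j^{\sgn p_j}+|p_j|\,\tilde w_j^{\sgn p_j}\big).
\]
Let $\calE(p)$ be the endpoint for the input $v+w(p)$, in the chart given by orthogonal projection onto $T$ at $Y(s)$. The map $\calE$ is continuous. The disjoint supports give $|\calE(p)-p|_1\leq|p|_1/4+O(|p|^{3/2})$. On a small ball $|p|_1\leq\rho$ we therefore have $|w(p)|_\infty\leq1-\lambda$ and $|\calE(p)-p|_1\leq\rho/3$.

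\textsf{Part II: uniformity.} Suppose that no $\delta$ works. Take counterexamples $(Y_i,v_i)$ with $\delta=1/i$. Along a subsequence, $Y_i(0)$ converges and $v_i$ converges weakly$^*$. The system is affine in the input, so $Y_i$ converges uniformly to a solution $Y$. Apply Part I to $Y$. Let $\calE_i(p)$ be the endpoint obtained from the $i$th initial state with the input $v_i+w(p)$. For the same reason, $\calE_i\to\calE$ uniformly on the ball, so $|\calE_i(p)-p|_1\leq\rho/2$ for large $i$. By Brouwer's theorem, $p\mapsto p-\calE_i(p)+z$ has a fixed point whenever $|z|_1\leq\rho/2$. Thus a fixed neighborhood of $Y(s)$ is reachable, a contradiction.

\textsf{Part III: global steering.} The time-one map $f$ of the free motion preserves volume on the compact connected set $\{|m|\leq M\}$. Let $X$ belong to this set, and let $\delta=\delta(M,1)$. By Poincar\'e recurrence, there are $X'$ in the set and $j\geq2$ such that $X'$ and $f^j(X')$ are within $\delta/2$ of $X$. Steer $X$ to $f(X')$, coast to $f^{j-1}(X')$, and steer once more. This reaches any state within $\delta/2$ of $X$. Connectedness finishes the proof.
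\end{proof}

\section{Problem formulation}\label{s:problem}

The follower $X_f=(R_f,m_f)$ and the target $X_r=(R_r,m_r)$ solve \eqref{e:body} with measurable inputs $u$ and $v$, respectively. For $0<\lambda<1$, the target is \emph{$\lambda$-admissible} if
\[
|v(t)|_\infty\leq\lambda\ \text{ for almost all }t,\qquad \sup_{t\geq0}|m_r(t)|<\infty .
\]
The controller knows $J$, $b$ and $\lambda$, but not the bound on $m_r$. The tracking error is $d=|X_f-X_r|$.

A \emph{controller} assigns to each initial state a map $v\mapsto u$, with $|u|_\infty\leq1$, that is nonanticipative in the sense of \cite{elliott}. This means that target inputs which agree almost everywhere on $[0,t]$ produce follower inputs which agree almost everywhere on $[0,t]$. The definition covers every well-posed deterministic feedback, whether discontinuous, time-varying, dynamic or hybrid, and it allows feedforward of $v(t)$. By left invariance one may set $R_r(0)=I$, so no world frame is involved.

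\begin{definition}\label{d:tracking}
A controller achieves \emph{asymptotic tracking} if $d(t)\to0$ for every initial state and every $\lambda$-admissible target. It achieves \emph{finite-time tracking} if the following two conditions hold.
\begin{enumerate}
\item[(F1)] For every initial state and every $\lambda$-admissible target, there is $T<\infty$ such that $d(t)=0$ for $t\geq T$.
\item[(F2)] For all $M,\varepsilon>0$ there is $\delta>0$ such that one can take $T\leq\varepsilon$ whenever $|m_r(0)|\leq M$ and $d(0)\leq\delta$.
\end{enumerate}
The \emph{critical ratio} $\lambda^*$ is the supremum of the $\lambda<1$ for which finite-time tracking is possible.
\end{definition}

Condition (F2) is continuity of the settling time at zero error \cite{bhat}. It follows from the usual inequality $\dot V\leq-cV^\beta$, $0<\beta<1$, used for instance in \cite{wei}. It also implies Lyapunov stability, since the speeds are locally bounded. Asymptotic tracking, as in \cite{wei}, refers to convergence only. The classes of targets are nested, so finite-time tracking is possible for all $\lambda<\lambda^*$ and impossible for $\lambda^*<\lambda<1$.

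For small $d$, write $R_r^\top R_f=\exp\hat\vartheta$ and $\tilde m=m_f-m_r$. Define $\theta,\zeta\in\R^2$ and $\phi,W\in\R$ by
\[
J\vartheta=b\theta+\phi n,\qquad \zeta=\dot\theta,\qquad W=n^\top\tilde m-2m_r^\top SJ\vartheta .
\]
We measure their size by
\[
r=(|\theta|^2+|\zeta|^4)^{1/4},\qquad N=r^3+|W|+|\phi| .
\]

\begin{lemma}\label{l:normal}
For $|m_r|\leq M$ and small $d$, the variables $(\theta,\zeta,W,\phi)$ are coordinates for the error, and their norm is comparable to $d$. Moreover,
\begin{align}
\dot\theta&=\zeta,\qquad \dot\zeta=u-v+O(d),\label{e:zeta}\\
\dot W&=\zeta^\top B\zeta-2v^\top B\theta+\ell_1(m_r)\theta+O(N),\label{e:W}\\
\dot\phi&=W+\ell_2(m_r)\theta+O(|\phi|+r^3+N^2).\label{e:phi}
\end{align}
Here $\ell_1,\ell_2$ are polynomial row vectors that vanish at $0$, and the constants depend only on $J,b,M$. The remainder in \eqref{e:zeta} is affine in $(u,v)$, with coefficients of order $d$.
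\end{lemma}

\begin{proof}
The relative angular velocity is $\omega_f-\exp(-\hat\vartheta)\omega_r$. Hence $\dot\vartheta$ is a smooth function of $(\vartheta,\tilde m,m_r)$, and
\begin{equation}\label{e:kin}
\dot\vartheta=A\tilde m+\vartheta\times\omega_r+O(|\vartheta|d).
\end{equation}
The change of variables thus has an invertible block triangular derivative at zero error. Differentiating once more gives $J\ddot\vartheta=b(u-v)+O(d)$, which is \eqref{e:zeta}.

We have $|\vartheta|=O(r^2+|\phi|)$ and $d=O(r+N)$, so $|\vartheta|d=O(|\phi|+r^3+N^2)$. Multiplying \eqref{e:kin} by $n^\top J$ gives \eqref{e:phi}. It follows that $\tilde m=b\zeta+O(r^2+N)$, and hence $\tilde m^\top S\tilde m=\zeta^\top B\zeta+O(N)$. Finally,
\[
\dot W=\tilde m^\top S\tilde m+2m_r^\top S(\tilde m-J\dot\vartheta)-2(bv+m_r\times\omega_r)^\top SJ\vartheta .
\]
Substituting \eqref{e:kin} and $J\vartheta=b\theta+\phi n$ gives \eqref{e:W}.
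\end{proof}

Equation \eqref{e:W} shows where the difficulty lies. Near rest, the follower changes $W$ by oscillating relative to the target. With a torque margin $\varepsilon$ and a period $s$, the term $\zeta^\top B\zeta$ has order $\varepsilon^2s^2$. If the target resonates with the oscillation, the term $v^\top B\theta$ has the larger order $\varepsilon s^2$. Increasing the frequency does not change this comparison.

\section{Main result: the critical torque ratio}\label{s:main}

\begin{theorem}\label{t:main}
Consider system \eqref{e:body} with $B\neq0$, and tracking in the sense of Definition~\ref{d:tracking}. Then
\begin{enumerate}
\item asymptotic tracking is possible for every $\lambda<1$;
\item finite-time tracking is possible for every $\lambda<1/(1+\mu)$, so that $\lambda^*\geq1/(1+\mu)\geq1/2$;
\item $\lambda^*=1$ if and only if the torque axes satisfy \eqref{e:balanced}.
\end{enumerate}
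\end{theorem}

We prove the three statements in turn.

\subsection{Asymptotic tracking}

\begin{proof}[Proof of Theorem~\ref{t:main}, statement 1]
The follower joins the past trajectory of the target and then reduces its lag. By Lemma~\ref{l:steer}, it can first be steered to $X_r(0)$. On arrival we have $X_f(t)=X_r(t-l)$ with a lag $l>0$.

Given such $t$ and $l$, let $s$ be the largest of $1,\frac12,\frac14,\dots$ with $2s\leq l$. Let $M$ be the least positive integer that bounds $|m_r|$ on $[0,t]$. Fix $h=h(M,s)\in(0,s]$ so that a solution with $|m|\leq M$ moves by at most $\delta(M,s)$ in time $h$. Apply Lemma~\ref{l:steer} to $Y=X_r(t-l+\cdot)$, and steer the follower to $X_r(t-l+s+h)$ in time $s$. Only the past of the target is used, because $s+h\leq l$. The new lag is $l-h>0$, and we repeat the step.

For an admissible target, $M$ takes finitely many values. If the lags had a positive lower bound, then $s$ and $h$ would also take finitely many values, and the lags would become negative. Hence $l\to0$. During each step $d=O(l)$, so $d\to0$. If the steps accumulate at a finite time, then $d=0$ at that time, and we use $u=v$ afterwards.
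\end{proof}

\subsection{Finite-time tracking}

In a single channel, the resonance in \eqref{e:W} can be overcome with any margin. The follower delays the input of the target, which gives it a preview of its own nominal motion. It compensates for the delay by extrapolation. The resulting filter has gain at least one at every frequency. Such amplification is a familiar cost of delay in linear design \cite{middleton}, but here it has the sign that we need.

\begin{lemma}\label{l:pump}
For all $a,\varepsilon>0$ there are $c,C>0$ with the following property. For every $s>0$ there is a nonanticipative map from scalar inputs $|v|\leq a$ to scalar inputs $|u|\leq a+\varepsilon$ such that the solution of $\ddot\theta=u-v$, $\theta(0)=\dot\theta(0)=0$, satisfies for all $t\geq0$
\begin{equation}\label{e:pump}
|\dot\theta|\leq Cs,\quad|\theta|\leq Cs^2,\quad\Big|\int_0^t\theta\Big|\leq Cs^3,\quad
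\int_0^t(\dot\theta^2-2v\theta)\geq cs^2t-Cs^3 .
\end{equation}
\end{lemma}

\begin{proof}
By rescaling time we may take $s=1$. Extend $v$ by zero to $t<0$. Put $(\Delta v)(t)=v(t)-v(t-L)$ and
\[
(Hv)(t)=\Big(v+\frac1L\Delta v+\frac{L+1}{2L^2}\Delta^2v\Big)(t-1).
\]
Choose $L$ so large that $|v|\leq a$ implies $|Hv|\leq a+\varepsilon/2$. This is Newton's extrapolation formula, so $H$ fixes polynomials of degree at most two.

The squared gain of $H$ at frequency $\nu$ is a polynomial of degree at most two in $\cos L\nu$, and it equals $1+O(\nu^3)$. It therefore has the form $1+c_0(1-\cos L\nu)^2$. Evaluation at $L\nu=\pi$ shows that $c_0>0$. By Plancherel's theorem,
\begin{equation}\label{e:gain}
\|Hp\|_{L^2}\geq\|p\|_{L^2}\qquad\text{for all }p\in L^2(\R).
\end{equation}

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi'''|\leq\varepsilon/2$, and let $p(t)=\int_0^tv$. On $[j,j+1)$, $j=0,1,\dots$, use
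\[
u(t)=(Hv)(t)+\sigma_j\chi'''(t-j),\qquad \sigma_j=\sgn\int_j^{j+1}(Hp)(t)\,\chi''(t-j)\,dt .
\]
All delays in $H$ are at least one, so $\sigma_j$ is known at time $j$.

The operator $H-1$ annihilates quadratics. Hence the first three iterated integrals of $(H-1)v$ are convolutions of $v$ with bounded kernels supported in $[0,1+2L]$. This gives the first three bounds in \eqref{e:pump}. It also shows that the second kernel has integral zero.

The last integrand in \eqref{e:pump} is now bounded, so it suffices to consider integer $t$. For the purpose of the estimate, omit the terms $\sigma_j\chi'''$ after time $t$. Continue $v$ by the constant $-a\sgn p(t)$ until $p$ reaches zero, and by zero afterwards. After time $t$, the function $\theta$ then vanishes outside two intervals of length $1+2L$. Integration by parts gives
\[
\int_0^t(\dot\theta^2-2v\theta)=\int_0^\infty(\dot\theta^2+2p\dot\theta)+O(1)=\|p+\dot\theta\|_{L^2}^2-\|p\|_{L^2}^2+O(1).
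\]
Here $p+\dot\theta=Hp+\sum_{j<t}\sigma_j\chi''(\cdot-j)$. By \eqref{e:gain} and the choice of signs, the right-hand side is at least $t\|\chi''\|_{L^2}^2-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, statement 2]
Parts I--III treat small initial errors with $|m_r(0)|\leq M$. All of their maneuvers take place within one unit of time, so the constants of Lemma~\ref{l:normal} can be fixed.

\textsf{Part I: decoupling.} Rotate the coordinates of $u,v,\theta,\zeta$ so that $B=\diag(\beta_1,\beta_2)$ with $\beta_1>0>\beta_2$. The angle $\psi$ of this rotation satisfies $|\sin2\psi|=\mu$. In the maximum norm, the rotation and its inverse thus have operator norm $|\cos\psi|+|\sin\psi|=\sqrt{1+\mu}$. In the new coordinates, $|v_i|\leq a:=\lambda\sqrt{1+\mu}$.

Choose $\varepsilon>0$ with $(a+\varepsilon)\sqrt{1+\mu}<1$. By \eqref{e:zeta}, for small $d$ the follower can realize exactly
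\[
\ddot\theta=\tilde u-v\qquad\text{for any }\tilde u\text{ with }|\tilde u_i|\leq a+\varepsilon .
\]
In particular, it can bring $(\theta,\zeta)$ from size $r=r_0$ to zero, using $|\tilde u_i-v_i|\leq\varepsilon$. We call this a \emph{reset}. It takes time $O(r_0)$, and $r=O(r_0)$ throughout. By \eqref{e:W}, \eqref{e:phi} and Gronwall's inequality, a reset increases $N$ by at most a constant factor.

\textsf{Part II: changing $W$.} Let $s$ be small. Suppose that $r=0$, and that $W$, $\phi$ and a desired value $W^\circ$ are all $O(s^{5/2})$. We claim that, in time $O(s^{1/2})$, the follower can reach $r=0$ and $W=W^\circ+O(s^3)$ while changing $\phi$ by only $O(s^3)$.

Suppose that $W<W^\circ$. Apply Lemma~\ref{l:pump} in channel 1, and put $\tilde u_2=v_2$. Then $r=O(s)$ and $\theta_2=0$, so
\[
\zeta^\top B\zeta-2v^\top B\theta=\beta_1(\dot\theta_1^2-2v_1\theta_1).
\]
Since $\dot m_r$ is bounded, integration by parts and \eqref{e:pump} give $\int_0^t\ell_i(m_r)\theta=O(s^3)$. As long as $t\leq1$ and $N\leq s^{9/4}$, equation \eqref{e:W} therefore yields
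\[
W(t)\geq W(0)+cs^2t-Cs^3 .
\]
Until $W$ reaches $W^\circ$, it follows that $t=O(s^{1/2})$ and $W=O(s^{5/2})$. Equation \eqref{e:phi} then gives $\phi(t)-\phi(0)=O(s^3)$. Thus $N=O(s^{5/2})$, and the provisional bounds on $t$ and $N$ are never attained. When $W=W^\circ$, perform a reset. It takes time $O(s)$ and changes $W$ and $\phi$ by $O(s^3)$. If $W>W^\circ$, use channel 2 instead. This proves the claim.

\textsf{Part III: iteration.} Suppose that $N\leq s^{11/4}$. Perform the following cycle.
\begin{enumerate}
\item Reset. Let $\phi_0=O(s^{11/4})$ be the resulting value of $\phi$.
\item Apply Part II with $W^\circ=-s^{-1/4}\phi_0$.
\item Use $\tilde u=v$ for time $s^{1/4}$. During this step $r=0$ and $\dot W=O(s^{5/2})$. Hence $\dot\phi=W^\circ+O(s^{11/4})$, and at the end $\phi=O(s^3)$.
\item Apply Part II with the desired value $0$.
\end{enumerate}
The cycle takes time $O(s^{1/4})$. It ends with $N=O(s^3)$, which is at most $(s/2)^{11/4}$ for small $s$. Repeat it with $s/2,s/4,\dots$. The durations sum to $O(s^{1/4})$, and $d=0$ at the limiting time. From then on use $u=v$.

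Since $N=O(d)$, there are $\delta_M,C_M>0$ such that $d(0)\leq\delta_M$ gives
\begin{equation}\label{e:time}
T\leq C_M\,d(0)^{1/11}.
\end{equation}

\textsf{Part IV: arbitrary initial states.} Run the controller of statement 1. At time zero and after each of its steps, test whether $d\leq\delta_M$, where $M$ is the least positive integer bounding the current $|m_r|$. For an admissible target the test eventually succeeds. Then switch to Part III. This gives (F1), and \eqref{e:time} gives (F2).
\end{proof}

The restriction on $\lambda$ was needed only because the two rotated channels are delayed differently. It can be dropped if the torque of the target is predictable over short times.

\begin{corollary}\label{c:predict}
Let $B\neq0$ and $\lambda<1$. Conditions (F1) and (F2) can be met in each of the following modified problems:
\begin{enumerate}
\item the admissible targets are restricted to inputs $v$ with a given Lipschitz constant;
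\item for some fixed $\tau>0$, the input $u$ on $[0,t]$ may depend on $v$ on $[0,t+\tau]$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, replace the map of Lemma~\ref{l:pump} by $u=v+\chi'''(t/s-j)$ on $[js,(j+1)s)$. The first three bounds in \eqref{e:pump} still hold. Integration by parts gives $\int_0^tv\theta=O(s^3)$ for $t\leq1$, so the last bound holds for $t\leq1$ as well. Every maneuver in the preceding proof now has $|\tilde u-v|_\infty\leq\varepsilon$. For small $\varepsilon$ and $d$, it is therefore feasible for the given $\lambda<1$.

In the second case, change the test in Part IV to $d\leq\delta(M,2^{-j})$ for some $2^{-j}\leq\tau$. If it succeeds with $d>0$, take the largest such $j$. Lemma~\ref{l:steer}, applied to the known future of the target, removes the error in time $2^{-j}$. This time tends to zero with $d$.
\end{proof}

\subsection{The obstruction}

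Statement 3 of Theorem~\ref{t:main} will follow from the next result.

\begin{theorem}\label{t:evade}
Consider system \eqref{e:body} with $B\neq0$ and $\mu>0$. There are $\lambda_0<1$ and $t_0,M_0>0$ with the following property. For every controller, and every initial state with $d(0)>0$ and $|m_r(0)|\leq M_0$, some $\lambda_0$-admissible target with piecewise constant input satisfies $d(t)>0$ on $[0,t_0]$.
\end{theorem}

The proof constructs a measure of the error that the target can keep from decreasing quickly. We first treat the leading terms of \eqref{e:zeta} and \eqref{e:W}, with equal torque limits. The inequality obtained is strict, so it will survive when the target is made weaker. A member of a family of functions is called \emph{active} at a point if it attains the maximum of the family there.

\begin{lemma}\label{l:barrier}
Let $B$ be any symmetric $2\times2$ matrix with $\det B<0$ and $B_{12}\neq0$. There are constants $c,C>0$ and a family $\calG$ of $C^1$ functions of $(\theta,\zeta)\in\R^4$, with continuous pointwise maximum $G$, such that
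\begin{enumerate}
\item $|G|\leq Cr^3$ and $G+\theta^\top B\zeta\geq cr^3$;
\item wherever $g\in\calG$ is active, $|g_\zeta|\leq Cr^2$, and there is $v\in[-1,1]^2$ such that
\begin{equation}\label{e:ham}
\calH:=\zeta^\top B\zeta-2v^\top B\theta+g_\theta\zeta+g_\zeta(u-v)\geq cr^2\qquad\text{for all }u\in[-1,1]^2;
\end{equation}
\item the members that are active somewhere in a given bounded set have locally uniformly bounded and equicontinuous gradients.
\end{enumerate}
\end{lemma}

\begin{proof}
\textsf{Part I: preparation.} For $x,\xi\in\R$ and $\kappa>0$, put
\[
P(\rho)=\rho^2\xi+2\rho x,\qquad Z=\max_{\rho\geq0}\big(|P(\rho)|-\kappa\rho^3\big).
\]
Then $Z>0$ unless $x=\xi=0$. With $\rho_0=(Z/\kappa)^{1/3}$, we have $|P(\rho_0)|\leq2Z$ and $|P(2\rho_0)|\leq9Z$. Solving for the coefficients of $P$ gives
\begin{equation}\label{e:coef}
|x|\leq C\kappa^{1/3}Z^{2/3},\qquad|\xi|\leq C\kappa^{2/3}Z^{1/3},
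\end{equation}
with an absolute constant $C$. If $Z>0$, then $|P(\rho)|\leq CZ(\rho/\rho_0+\rho^2/\rho_0^2)$. So for each $c_1>0$ there is $c_2>0$, independent of $\kappa$, such that
\begin{equation}\label{e:rho}
|P(\rho)|\geq c_1Z\quad\Longrightarrow\quad\rho\geq c_2(Z/\kappa)^{1/3}.
\end{equation}
Also, if $\sigma=\pm1$ and $\rho>0$ maximizes $\sigma P(\rho)-\kappa\rho^3$, then
\begin{equation}\label{e:stat}
2\sigma(\rho\xi+x)=3\kappa\rho^2 .
\end{equation}

The families below consist of finitely many functions of $(\theta,\zeta,\rho)$, where $\rho\geq0$ is a parameter. Each is homogeneous of degree three under $(\theta,\zeta,\rho)\mapsto(s^2\theta,s\zeta,s\rho)$. The parameter enters only through terms $\pm P(\rho)-\kappa\rho^3$, so an active parameter satisfies $\rho=O(r)$ once $\kappa$ is fixed. This gives the continuity of $G$, the two upper bounds, and property 3. By homogeneity, it remains to prove the two lower bounds on a level set of $r$.

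Changing the sign of the second coordinate if necessary, we assume $B_{12}>0$. Let $\mathbf1=(1,1)^\top$.

\textsf{Part II: both entries of $B\mathbf1$ are nonnegative.} Let $\varepsilon$ be small and $\kappa=\varepsilon^{5/2}$. Put $a_0=B\mathbf1$, $a_1=a_0+(\varepsilon,0)^\top$ and $a_2=a_0+(0,\varepsilon)^\top$. Let $\calG$ consist of
\[
|\theta|^{3/2}\qquad\text{and}\qquad\sigma a_i^\top(\rho^2\zeta+2\rho\theta)-\kappa\rho^3\quad(\sigma=\pm1,\ i=0,1,2,\ \rho\geq0).
\]
Let $Z$ be the maximum of the functions of the second kind. Applying \eqref{e:coef} to each $a_i$ and taking differences gives
\[
|\zeta|\leq C\varepsilon^{-1}\kappa^{2/3}Z^{1/3}\leq C\varepsilon^{2/3}G^{1/3}.
\]
We also have $|\theta|\leq G^{2/3}$. Hence $G\geq cr^3$ and $|\theta^\top B\zeta|\leq C\varepsilon^{2/3}G$, which gives property 1.

If $|\theta|^{3/2}$ is active, take $v=-\sgn(B\theta)$. Since $B$ is invertible,
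\[
\calH\geq2|B\theta|_1-C\varepsilon^{2/3}|\theta|\geq cG^{2/3}.
\]
If the function with parameters $(\sigma,i,\rho)$ is active, take $v=-\sigma\mathbf1$. Then $g_\zeta(u-v)=\rho^2a_i^\top(\sigma u+\mathbf1)\geq0$, and $-2v^\top B\theta\geq2\sigma a_i^\top\theta-2\varepsilon|\theta|$. By \eqref{e:rho} and \eqref{e:stat},
\[
\calH\geq3\kappa\rho^2-2\varepsilon|\theta|-C|\zeta|^2\geq\big(c\varepsilon^{5/6}-2\varepsilon-C\varepsilon^{4/3}\big)G^{2/3}.
\]
These constants do not depend on $\varepsilon$. Thus \eqref{e:ham} holds once $\varepsilon$ is fixed small enough.

\textsf{Part III: $B\mathbf1$ has a negative entry.} After exchanging the coordinates and multiplying $B$ by a positive number, we may assume that $B_{22}=-1$ and $\gamma:=B_{12}\in(0,1)$. Put $\alpha=-\det B>0$ and
\[
x=\theta_1,\qquad\xi=\zeta_1,\qquad y=\theta_2-\gamma\theta_1,\qquad\eta=\zeta_2-\gamma\zeta_1 .
\]
Then $\theta^\top B\zeta=\alpha x\xi-y\eta$. We use functions $g=y\eta+K(x,\xi,y,\eta)$, for which
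\begin{align*}
\calH={}&\alpha\xi^2-2v_1(\alpha x+\gamma y)+\xi K_x+\eta K_y\\
&+\big(K_\xi-\gamma(y+K_\eta)\big)(u_1-v_1)+(y+K_\eta)u_2+(y-K_\eta)v_2 .
\end{align*}
Let $\varsigma=\sgn\big(K_\xi-\gamma(y+K_\eta)\big)$, and choose $v_1=-\varsigma$ and $v_2=\sgn(y-K_\eta)$. With $h(y,p)=|y-p|-|y+p|$, we obtain for all $u$
\begin{equation}\label{e:reduced}
\calH\geq2\alpha\varsigma x+\xi K_x+\eta K_y+h(y,K_\eta)+2\gamma\varsigma y .
\end{equation}

We need two explicit functions. For $k>0$ and $k'=\gamma/(2-2\gamma)$, let
\begin{align*}
E(y,\eta)&=\begin{cases}\dfrac{4k}{3\sqrt{k+1/4}}\,\big(|y|+\eta^2/4\big)^{3/2},&|y|\geq k\eta^2,\\[2mm] y^2/|\eta|+k(k+1)|\eta|^3/3,&|y|<k\eta^2,\end{cases}\\[1mm]
F(y,\eta)&=\begin{cases}\gamma\big(|y|\eta+\eta^3/6\big),&|y|\geq k'\eta^2,\\ (1-\gamma)y^2/\eta+\gamma(3k'+1)\eta^3/6,&|y|<k'\eta^2.\end{cases}
\end{align*}
Their values and first derivatives match on the separating parabolas, so both are $C^1$. Let $p$ denote $E_\eta$ or $F_\eta$. In the first region of each definition, $|p|\leq|y|$ and $h(y,p)=-2p\sgn y$. In the second region, $|p|\geq|y|$ and $h(y,p)=-2y\sgn p$; there $\sgn E_\eta=\sgn\eta$ and $F_\eta>0$. Substitution gives
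\begin{equation}\label{e:EF}
\eta E_y+h(y,E_\eta)=0,\qquad\eta F_y+h(y,F_\eta)=-2\gamma y .
\end{equation}
As $k\to\infty$, the ratio $E/(|y|+\eta^2/4)^{3/2}$ tends to infinity uniformly. Fix $k$ so that
\begin{equation}\label{e:dominate}
E+\tfrac\gamma2y\eta\geq|F|+(y^2+\eta^4)^{3/4}.
\end{equation}

The family $\calG$ is given by the following choices of $K$:
\[
K^0=E+\tfrac\gamma2y\eta+Ly\xi,\qquad
K^{\sigma,\rho}=\sigma F+\big[\alpha\sigma(\rho^2\xi+2\rho x)-\kappa\rho^3\big]\quad(\sigma=\pm1,\ \rho\geq0).
\]
We choose first $L$ large and then $\kappa$ small. Let $Z$ be the maximum of the bracket over $\sigma$ and $\rho$. The change of variables alters $r$ by a bounded factor, so we may work on the set $x^2+y^2+\xi^4+\eta^4=1$. By \eqref{e:coef}, any bound on $Z$ that is independent of $\kappa$ implies
\begin{equation}\label{e:small}
x,\xi=O(\kappa^{1/3}),\qquad y^2+\eta^4=1-O(\kappa^{1/3}).
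\end{equation}

For property 1, note that $G+\theta^\top B\zeta=\max K+\alpha x\xi$. This is at least $Z-|F|-\alpha$, which exceeds $1$ when $Z$ is above a fixed constant. Otherwise \eqref{e:small} holds, and \eqref{e:dominate} gives $K^0+\alpha x\xi\geq1/2$.

Suppose that $K^0$ is active. Then $Z\leq K^0+|F|$, so \eqref{e:small} holds. Since $K^0_\xi=Ly$, we have $\varsigma=\sgn y$ unless $|y|\leq C/L$, where $C$ is independent of $L$ and $\kappa$. The function $h$ is $2$-Lipschitz in $p$. Hence \eqref{e:reduced} and \eqref{e:EF} give
\[
\calH\geq\tfrac\gamma2\eta^2-\gamma|y|+2\gamma|y|-C/L-O(\kappa^{1/3})\geq\gamma/4 .
\]

Suppose instead that $K^{\sigma,\rho}$ is active, and let $Z'$ be the value of its bracket. Comparison with the other members, together with \eqref{e:dominate}, gives
\[
Z'\geq Z-2|F|,\qquad Z'\geq(y^2+\eta^4)^{3/4}+Ly\xi .
\]
If $Z'\leq1$, the first inequality gives \eqref{e:small}, and the second then gives $Z'\geq1/2$. Thus $Z'\geq1/2$ in every case. By the first inequality, $Z'\geq c_1Z$ with $c_1$ independent of $\kappa$. Now \eqref{e:rho} gives $\rho\geq c\kappa^{-1/3}$. For small $\kappa$ the term $K_\xi=\alpha\sigma\rho^2$ therefore determines the sign $\varsigma$, and $\varsigma=\sigma$. Since $h$ is odd in $p$, the last three terms of \eqref{e:reduced} cancel by \eqref{e:EF}. By \eqref{e:stat},
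\[
\calH\geq2\alpha\sigma(x+\rho\xi)=3\kappa\rho^2\geq c\kappa^{1/3}.
\]
This proves \eqref{e:ham}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:evade}]
\textsf{Part I: a measure of the error.} Let $G^+$ and $G^-$ be given by Lemma~\ref{l:barrier} for $B$ and $-B$, respectively. Put
\[
\Psi=\max\{W+G^+,\,-W+G^-\}+|\phi| .
\]
By property 1, $G^++G^-\geq cr^3$. So the maximum is at least $cr^3/2$, and it is also at least $|W|-Cr^3$. Hence $cN\leq\Psi\leq CN$.

At a given state, choose the signs and an active $g$ so that $\psi=\pm W+g\pm\phi$ equals $\Psi$ there. Then $\psi\leq\Psi$ at all other states. Let the target apply $\lambda_0v$, with $v$ from \eqref{e:ham}. If $|m_r|\leq2M_0\leq1$ and $d$ is small, Lemmas~\ref{l:normal} and~\ref{l:barrier} show that, at this state and for every $u$,
\[
\dot\psi\geq cr^2-C\big(1-\lambda_0+M_0+d\big)r^2-CN .
\]
Fix $1-\lambda_0$, $M_0$ and $\Psi_0>0$ small enough. Then there is $C_1>0$ such that
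\begin{equation}\label{e:slow}
\dot\psi\geq-C_1\Psi\qquad\text{whenever }\Psi\leq\Psi_0\text{ and }|m_r|\leq2M_0 .
\end{equation}
Replace $\Psi$ by $\min\{\Psi,\Psi_0\}$, extended by $\Psi_0$ outside the error chart. On $\{|m_r|\leq2M_0\}$ this function is continuous, and it vanishes exactly when $d=0$.

\textsf{Part II: construction of the target.} We use a sample-and-hold construction in the manner of \cite{krasovskii}. Choose $t_0\leq1/(4C_1)$ so small that $|m_r(0)|\leq M_0$ implies $|m_r|\leq2M_0$ on $[0,t_0]$. Fix the controller and the initial state, and put $\epsilon=\Psi(0)/4>0$. Divide $[0,t_0]$ into equal short intervals. At the start $t$ of each interval, proceed as follows.

If $\epsilon\leq\Psi(t)<\Psi_0$, hold the input chosen in Part I. By \eqref{e:slow}, property 3 and compactness, a sufficiently short interval length ensures that $\dot\psi\geq-2C_1\Psi(t)$ on the whole interval. This length can be chosen independently of the state and of $u$. For $t'$ in the interval we then have
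\[
\Psi(t')\geq\big(1-2C_1(t'-t)\big)\Psi(t).
\]
If $\Psi(t)=\Psi_0$, hold the input zero. For a sufficiently short interval length, $\Psi\geq\Psi_0/2$ on the interval.

Over any run of consecutive intervals of the first kind, $\Psi$ retains at least the fraction $1-2C_1t_0\geq1/2$ of its starting value. Such a run starts either at time zero or with $\Psi\geq\Psi_0/2$. By induction, $\Psi\geq\epsilon$ on $[0,t_0]$, and one of the two rules always applies.

Because the controller is nonanticipative, the state at each sampling time depends only on the part of the target input that has already been chosen. The construction therefore defines a single piecewise constant input. Extend it by zero after $t_0$. The resulting target is $\lambda_0$-admissible, and $d>0$ on $[0,t_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, statement 3]
If $\mu=0$, statement 2 gives $\lambda^*=1$. If $\mu>0$, Theorem~\ref{t:evade} contradicts (F2) for every $\lambda\geq\lambda_0$, so $\lambda^*\leq\lambda_0<1$. By Lemma~\ref{l:geometry}, $\mu=0$ is equivalent to \eqref{e:balanced}.
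\end{proof}

\begin{remark}
The closest impossibility result that we know is \cite{lizarraga}, which relies on continuity of the feedback. Theorem~\ref{t:evade} relies instead on the torque limits, and it applies to all nonanticipative controllers. In particular, for $\mu>0$ and $\lambda\geq\lambda_0$, no controller can guarantee $\dot V\leq-cV^\beta$, $0<\beta<1$, for a continuous $V\geq0$ that vanishes exactly at zero error. By Corollary~\ref{c:predict}, the cause is the lack of information about the immediate future of the target's torque. On the positive side, statements 1 and 2 need no persistence condition of the kind used in \cite{gui}, although that paper treats a different actuator model and gives an explicit feedback law.
\end{remark}

\section{Example}\label{s:example}

Let $J=\diag(J_1,J_2,J_3)$ with $J_1\neq J_2$. Mount two equal, perpendicular torque axes at an angle $\psi$ to the first two principal axes:
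\[
b_1=(\cos\psi,\sin\psi,0)^\top,\qquad b_2=(-\sin\psi,\cos\psi,0)^\top .
\]
With $n=(0,0,1)^\top$ we find
\[
B=\frac{J_2^{-1}-J_1^{-1}}2\begin{pmatrix}\sin2\psi&\cos2\psi\\ \cos2\psi&-\sin2\psi\end{pmatrix},\qquad\mu=|\cos2\psi| .
\]
All of these layouts actuate the same plane. Without input bounds they are the same control system, and with input bounds they all allow asymptotic tracking for every $\lambda<1$. Nevertheless, for $0\leq\psi<\pi/2$, Theorem~\ref{t:main} gives
\[
\lambda^*=1\quad\text{if }\psi=\pi/4,\qquad\frac1{1+|\cos2\psi|}\leq\lambda^*<1\quad\text{otherwise}.
\]
With the usual principal-axis layout $\psi=0$, more than twice the torque of the target is enough for finite-time tracking, but a sufficiently small advantage is not. At $\psi=\pi/4$, every advantage is enough.

\section{Conclusion}\label{s:conclusion}

For a controllable rigid body with two bounded torques and targets of bounded angular velocity, any torque advantage allows the tracking error to converge globally. Finite-time tracking with a vanishing settling time is possible under every advantage exactly when the torque axes satisfy \eqref{e:balanced}. For all other layouts the critical ratio lies in $[1/2,1)$.

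Several questions remain open. We have not determined the value of $\lambda^*$ when $\mu>0$. Above $\lambda^*$, we do not know whether (F1) alone can be achieved, or whether convergence can be combined with Lyapunov stability. Finally, our controllers use memory, an exact model and exact measurements, and their global phase is not given in closed form. Robust explicit feedback laws that attain the same torque ratios have yet to be found.

\end{document}
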